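# Maximally Consistent Samplers and Triangulations of Products of Simplices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moulton and Jiang proved an optimality property of $\mathcal P$-MinHash: two distributions cannot be made to collide more often unless one of them gives up collisions, on some item, with a third. We classify all samplers on a finite set that have this property. They are the samplers in which no change of input moves the output around a cycle of items. They are also the limits of samplers built from triangulations of a product of two simplices. The property need only be checked on near-duplicate inputs. Each such sampler is Pareto optimal, and any sampler with different collision probabilities does worse than it on arbitrarily close pairs. The class contains all tree samplers and all perturb-and-max samplers with tie-free noise, though on three or more items the latter are nowhere dense in it. It follows that the probability Jaccard index is not the only optimal symmetric extension of the Jaccard index. We give a further condition that singles it out.

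## I. Introduction

MinHash [1] compares sets by drawing one element from each with shared randomness. The same can be done for probability distributions. Let $\Delta$ be the simplex of distributions on $[n]=\{1,\dots,n\}$. A *sampler* is a family of random variables $H(x)$, $x\in\Delta$, on one probability space of *seeds*, such that $H(x)$ has law $x$. Its collision probabilities are
$$K_i(x,y)=\Pr[H(x)=H(y)=i],\qquad K(x,y)=\sum_iK_i(x,y).$$
We write $K^H$ when the sampler needs naming. Always $K\le 1-\mathrm{TV}$, where $\mathrm{TV}$ is total variation distance. We call a pair *perfect* for $H$ if equality holds. For $n\ge3$ no sampler makes every pair perfect.

Moulton and Jiang [2] studied $\mathcal P$-MinHash, $H(x)=\arg\min_i e_i/x_i$ with independent standard exponentials $e_i$. Its collision probability is
$$\mathrm J_{\mathcal P}(x,y)=\sum_{i:\,x_i,y_i>0}\frac1{\sum_j\max(x_j/x_i,\;y_j/y_i)}.$$
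They proved it Pareto optimal: no sampler does as well on every pair and better on some. Their argument shows that a gain on $(x,y)$ must be paid for by $x$ or $y$, in collisions with a third distribution. We take that property as a definition.

**Definition I.1.** A sampler $G$ is a *free improvement* of $H$ at $(x,y)$ if $K^G(x,y)>K^H(x,y)$ and, for all $z\in\Delta$ and $i\in[n]$,
$$K_i^G(x,z)\ge K_i^H(x,z),\qquad K_i^G(y,z)\ge K_i^H(y,z).$$
$H$ is *maximally consistent* if it has no free improvement at any pair.

Related work has mostly concerned the worst case, or this one sampler. The guarantee $K\ge(1-\mathrm{TV})/(1+\mathrm{TV})$ is optimal in the worst case [3], and exponential races attain it [4], [5]. They are at least as good as weighted MinHash on every pair [4], [6], and have fast implementations [7]. Moulton and Jiang also describe samplers on trees that beat $\mathrm J_{\mathcal P}$ on some pairs, without deciding whether these are optimal too. This leaves open which samplers are optimal, and how far optimality determines $\mathrm J_{\mathcal P}$.

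The main contribution of this work is a classification. We prove that the following are equivalent for any sampler on $[n]$.

1. It is maximally consistent.
2. For some $r>0$, it has no free improvement at pairs with $\mathrm{TV}<r$.
3. No change of input moves its output around a cycle of items.
4. It is a limit of samplers built from triangulations of products of two simplices.

We will also prove that such a sampler is rigid. All its collision probabilities are determined by which near-duplicate pairs are perfect. This implies Pareto optimality and sharpens it even for $\mathrm J_{\mathcal P}$. Pareto optimality alone is strictly weaker than maximal consistency, and we do not classify it.

The cycle condition has precedents. It is an ordinal form of cyclic monotonicity [8]. On two items it is the monotonicity assumption of causal inference [9], and on any number it follows from the counterfactual stability of [10]. For finitely many seeds, it is the compatibility condition for simplices in a product of simplices [11] and the comparability axiom of tropical oriented matroids [12]. These encode subdivisions of such products [13], with tropical hyperplane arrangements giving the regular ones [14]; see also [15], [16]. That finite theory suggested Section V. To our knowledge, its equivalence with optimal sampling is new.

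## II. Acyclic Samplers and their Match Probabilities

Write $A_i(x)$ for the event $\{H(x)=i\}$. Events are compared up to null sets.

**Definition II.1.** The *flow graph* $D(x,y)$ has an arc $i\to j$ whenever $i\ne j$ and $\Pr[H(x)=i,\,H(y)=j]>0$. The sampler is *acyclic* if no flow graph has a directed cycle.

Item $i$ has no outgoing arc exactly when $A_i(x)\subseteq A_i(y)$, and no incoming arc exactly when $A_i(y)\subseteq A_i(x)$. So a pair is perfect exactly when no item has arcs of both kinds.

Our first examples come from discrete choice, where inverting choice probabilities is standard [17]. Let $\xi\in\mathbb R^n$ be random and *tie-free*, meaning that $\xi_i-\xi_j$ has no atoms for $i\ne j$. For $u\in[-\infty,\infty)^n$ with some finite entry, put
$$\Phi_a(u)=\Pr[\arg\max_i(u_i+\xi_i)=a].$$

**Theorem II.2.** *For each $x\in\Delta$ there is a vector $u(x)$ with $\Phi(u(x))=x$. The perturb-and-max sampler $H(x)=\arg\max_i(u(x)_i+\xi_i)$ is acyclic. If $u=u(x)$, $v=u(y)$ and $x_a,y_a>0$, then*
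$$K_a(x,y)=\Phi_a(w),\qquad w_i=\max(u_i-u_a,\;v_i-v_a).$$

*Proof.* Set $u_i=-\infty$ off the support of $x$, and discard those items. The convex function
$$\mathbb E\big[\max_i(u_i+\xi_i)-\max_i\xi_i\big]-\langle u,x\rangle$$
has gradient $\Phi(u)-x$ and is unchanged by adding a constant to $u$. If $\min u=0$ and $\max u=M$, its first term is at least $\mathbb E(M-\max\xi+\min\xi)_+=M-o(M)$, while $\langle u,x\rangle\le M(1-\min x)$. So it attains its minimum, and there $\Phi(u)=x$.

Every item on a cycle of $D(x,y)$ lies in both supports. An arc $i\to j$ of the cycle gives a value of $\xi$ with $u_i+\xi_i>u_j+\xi_j$ and $v_j+\xi_j>v_i+\xi_i$. Hence $v_j-u_j>v_i-u_i$, which cannot hold all around the cycle.

Finally, $a$ wins under both $u$ and $v$ exactly when $\xi_a>w_i+\xi_i$ for all $i\neq a$. ∎

Gumbel noise $\xi_i=-\log e_i$ has $u(x)=\log x$ and recovers $\mathrm J_{\mathcal P}$.

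The tree samplers of [2] choose a group of items according to its total mass, and then recurse inside that group with an independent seed.

**Theorem II.3.** *A tree sampler that uses an acyclic sampler at every node is acyclic.*

*Proof.* An arc between items of different top-level groups gives an arc in the flow graph of the root. So a cycle stays inside one group, where it is a cycle for that subtree's sampler. Induct on the depth. ∎

## III. Intuition about Cycles

A cycle is wasted motion. Seeds trade outputs, collisions are lost, and the law of the output does not change. Without cycles, any motion must show up in that law, even if the seeds are biased.

To make this precise, call a probability measure $\nu$ on the seeds a *reweighting* if it has bounded density. Let $f_\nu(x)$ be the law of $H(x)$ under $\nu$.

**Lemma III.1.** *If $D(x,y)$ has no cycle, then for every reweighting $\nu$,*
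$$\nu[H(x)\ne H(y)]\le(n-1)\,\mathrm{TV}(f_\nu(x),f_\nu(y)).$$
*In particular $1-K(x,y)\le(n-1)\mathrm{TV}(x,y)$.*

*Proof.* Renumber the items so that all arcs point upward. Then $H(x)\le H(y)$ almost surely. The left side is at most $\mathbb E_\nu H(y)-\mathbb E_\nu H(x)$, which is at most the right side. ∎

We combine this with a standard consequence of Brouwer's theorem.

**(B)** *A continuous map $f:\Delta\to\Delta$ with $f(z)_i=0$ whenever $z_i=0$ is onto.*

For an acyclic sampler, Lemma III.1 makes each $f_\nu$ continuous, so $f_\nu$ is onto by (B). The lemma also shows that $f_\nu(x)$ determines $H(x)$ up to $\nu$-null sets. Thus the sampler supplies exactly one coupling of any distribution on items with any reweighting of the seeds. In Section V, the same statement for finitely many seeds will be the definition of a triangulation.

We also need a form of the Knaster–Kuratowski–Mazurkiewicz lemma.

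**Lemma III.2.** *If closed sets $C_1,\dots,C_n$ cover $\Delta$ and $C_i\supseteq\{z:z_i=0\}$, they have a common point.*

*Proof.* Otherwise, normalize $(\operatorname{dist}(z,C_i))_i$ to sum to one. This map satisfies the hypothesis of (B), but each of its values has a zero coordinate. ∎

## IV. Optimality of Acyclic Samplers

We first show that a cycle can always be removed at no cost to its two distributions.

**Lemma IV.1.** *If $D(x,y)$ has a cycle, then $H$ has a free improvement at $(x,y)$.*

*Proof.* Let $i_1\to\dots\to i_k\to i_1$ be a simple cycle. Put $E_l=\{H(x)=i_l,\ H(y)=i_{l+1}\}$, with indices modulo $k$, and $\epsilon=\min_l\Pr[E_l]$. These events are disjoint, so
$$\Pr=\epsilon\sum_l\Pr[\,\cdot\mid E_l]+R$$
for a nonnegative measure $R$.

With probability $1-k\epsilon$, draw a seed proportionally to $R$ and let $G=H$. Otherwise draw independent seeds $\omega_l$ from $\Pr[\,\cdot\mid E_l]$, and a uniform index $L\in[k]$. For each $z$, form the list
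$$H(z,\omega_1),\dots,H(z,\omega_k).$$
Returning its $L$th entry would reproduce the joint law of $H$. Instead, first permute the list by a fixed rule so that position $l$ holds $i_l$ whenever $i_l$ occurs in it. Let $G(z)$ be the $L$th entry of the permuted list. Since $L$ is uniform, $G(z)$ has law $z$.

The lists of $x$ and $y$ each contain every $i_l$ once, and both become $(i_1,\dots,i_k)$. So $K(x,y)$ rises by $k\epsilon$. Before permuting, either list agrees with that of $z$ on item $i_l$ in at most one position, and only if $i_l$ occurs in the list of $z$. Afterwards, they agree on $i_l$ whenever it occurs. Hence no $K_i(x,z)$ or $K_i(y,z)$ falls. ∎

Next, a cycle between distant inputs forces one between near-duplicates.

**Lemma IV.2.** *Let $r>0$. If $D(z,z')$ has no cycle whenever $\mathrm{TV}(z,z')<r$, then $H$ is acyclic.*

*Proof.* Suppose $D(x,y)$ has a cycle, with events $E_l$ as above. Let $\nu$ be the average of the measures $\Pr[\,\cdot\mid E_l]$, and let $f=f_\nu$. Then
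$$f(x)=f(y),\qquad \nu[H(x)\ne H(y)]=1.$$
Lemma III.1, applied to close pairs, shows that $f$ is continuous.

For $0<\epsilon<1$, the reweighting $(1-\epsilon)\nu+\epsilon\Pr$ gives the map $g(z)=(1-\epsilon)f(z)+\epsilon z$. If $\mathrm{TV}(z,z')<r$ and $g(z)=g(z')$, then Lemma III.1 gives $H(z)=H(z')$ almost surely, so $z=z'$. Thus $g$ is locally injective.

The map $g$ preserves supports, so it maps each open face of $\Delta$ properly into itself. By invariance of domain it is a local homeomorphism on that face, and hence a covering. Open faces are convex, so the covering is a bijection. Therefore $g$ is a homeomorphism of $\Delta$.

Let $\Gamma$ be the preimage under $g$ of the segment from $g(x)$ to $g(y)$. It is connected. Each $z\in\Gamma$ has $g(z)=(1-\epsilon)f(x)+\epsilon m$ for some $m\in\Delta$, so
$$\mathrm{TV}(f(z),f(x))\le\frac{\epsilon}{1-\epsilon}.$$
Take a shortest chain $x=z^0,\dots,z^N=y$ in $\Gamma$ with consecutive distances below $r$. Its even-indexed points are at least $r$ apart, so $N$ is bounded in terms of $n$ and $r$ alone. Applying Lemma III.1 to each step gives
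$$1=\nu[H(x)\neq H(y)]\le N(n-1)\frac{2\epsilon}{1-\epsilon}.$$
This fails for small $\epsilon$. ∎

For $\mathcal P$-MinHash, [2] gives a formula for the third distribution that obstructs an improvement. A general sampler offers no formula, but topology provides the distribution. We need only the following condition.

**(N)** *$K$ is continuous, and for all $x,y$ some item $i$ has $A_i(x)\subseteq A_i(y)$.*

**Lemma IV.3.** *Assume (N). For any $x^1,\dots,x^k\in\Delta$ and any item $a$, there is $z\in\Delta$ such that:*

1. *for every $i\ne a$, $A_i(z)\subseteq A_i(x^l)$ for some $l$;*
2. *$A_a(z)=\bigcap_lA_a(x^l)$.*

*Proof.* Let $S_i(x)=\{z:A_i(z)\subseteq A_i(x)\}$. This set is closed, because $\Pr[A_i(z)\setminus A_i(x)]$ changes by at most $1-K(z,z')$ when $z$ is replaced by $z'$. It contains $\{z_i=0\}$. By (N), the sets $S_1(x),\dots,S_n(x)$ cover $\Delta$. Put
$$C_a=\bigcap_lS_a(x^l),\qquad C_i=\bigcup_lS_i(x^l)\quad(i\ne a).$$
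A point outside $C_a$ misses some $S_a(x^l)$, so it lies in $S_i(x^l)$ for some $i\ne a$. Thus these sets cover $\Delta$, and Lemma III.2 gives a common point $z$.

This proves part 1 and the inclusion $\subseteq$ in part 2. Conversely, when every $H(x^l)$ equals $a$, part 1 excludes every value of $H(z)$ other than $a$. ∎

**Theorem IV.4.** *For a sampler on $[n]$, the following are equivalent.*

- *(a) It is maximally consistent.*
- *(b) For some $r>0$, it has no free improvement at pairs with $\mathrm{TV}<r$.*
- *(c) It is acyclic.*
- *(d) It satisfies (N).*

*Proof.* Clearly (a) implies (b), and (b) implies (c) by Lemmas IV.1 and IV.2. Under (c), Lemma III.1 gives continuity, and every flow graph has an item with no outgoing arc. This gives (d).

Assume (d). Fix $x,y,a$ and take $z$ from Lemma IV.3. Split the items other than $a$ into sets $I$ and $J$, with $A_i(z)\subseteq A_i(x)$ on $I$ and $A_j(z)\subseteq A_j(y)$ on $J$. We now use the counting argument of [2]. For any sampler $G$, the events
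$$\{G(x)=G(y)=a\},\qquad\{G(x)=G(z)=i\}_{i\in I},\qquad\{G(y)=G(z)=j\}_{j\in J}$$
are disjoint. For $G=H$ their probabilities are $z_a$, $z_i$ and $z_j$, which sum to one. So raising $K_a(x,y)$ lowers some $K_i(x,z)$ or $K_j(y,z)$. Raising $K(x,y)$ requires raising some $K_a(x,y)$, which proves (a). ∎

So far losses have been counted item by item. To control total collision probabilities, we break each change of input into small perfect steps.

**Lemma IV.5.** *Let $H$ be acyclic and $r>0$. Any $x,y$ are joined by a finite chain in which each step is perfect, has $\mathrm{TV}<r$, and has flow graph contained in $D(x,y)$.*

*Proof.* Say that $z$ is *between* $x$ and $y$ if $H(z)\in\{H(x),H(y)\}$ almost surely. In that case $D(x,z)$ and $D(z,y)$ are subgraphs of $D(x,y)$, and
$$1-K(x,y)=\big(1-K(x,z)\big)+\big(1-K(z,y)\big).\tag{1}$$

Suppose an item $a$ has both incoming and outgoing arcs in $D(x,y)$. The point $z$ of Lemma IV.3 is between $x$ and $y$. Item $a$ has no incoming arc in $D(x,z)$ and no outgoing arc in $D(z,y)$. Induction on the number of items with arcs of both kinds gives a chain of perfect steps.

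It remains to bisect a perfect pair $(x,y)$. Apply Lemma III.2 to
$$C_i=\{z\in S_i(x):K(z,x)\le K(z,y)\}\ \cup\ \{z\in S_i(y):K(z,x)\ge K(z,y)\}.$$
A common point $z$ is between $x$ and $y$. If $K(z,x)<K(z,y)$, then $z\in S_i(x)$ for every $i$, so $K(z,x)=1$, which is absurd. By symmetry $K(z,x)=K(z,y)$. Both halves are perfect, since their flow graphs lie in $D(x,y)$. By (1), each has half the total variation distance. Repeat until all steps are shorter than $r$. ∎

**Theorem IV.6.** *Let $H$ be maximally consistent and $r>0$. Let $G$ be any sampler for which every $H$-perfect pair with $\mathrm{TV}<r$ is perfect. Then for all $x^1,\dots,x^k$ and $a$,*
$$\Pr[G(x^1)=\dots=G(x^k)=a]=\Pr[H(x^1)=\dots=H(x^k)=a].$$
*Consequently, if a sampler $G$ has $K^G\ne K^H$, then for every $r>0$ some pair has $K^G<K^H$ and $K^H>1-r$. In particular $H$ is Pareto optimal.*

*Proof.* Write $B_i(x)=\{G(x)=i\}$. We claim that
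$$A_i(z)\subseteq A_i(x)\quad\Longrightarrow\quad B_i(z)\subseteq B_i(x).\tag{2}$$
Join $x$ to $z$ by Lemma IV.5. Item $i$ has no incoming arc in $D(x,z)$, so each step $(p,p')$ has $p'_i\le p_i$. The step is perfect for $G$, so $B_i(p')\subseteq B_i(p)$. This proves (2).

Now take $z$ from Lemma IV.3. By (2), each $B_i(z)$ with $i\neq a$ lies in some $B_i(x^l)$, and $B_a(z)$ lies in every $B_a(x^l)$. As in that lemma, it follows that $B_a(z)=\bigcap_lB_a(x^l)$. Both probabilities in the statement therefore equal $z_a$.

If $K^G\neq K^H$, the hypothesis must fail for every $r$. A pair on which it fails has $K^G<K^H=1-\mathrm{TV}$ and $\mathrm{TV}<r$. ∎

For $\mathrm J_{\mathcal P}$, [2] finds a loss on a pair at least as similar as the improved one. Theorem IV.6 finds losses on pairs as similar as we like, though these need not contain either improved input.

Pareto optimality does not imply maximal consistency. Consider
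$$(\tfrac12,\tfrac12,0),\quad(0,\tfrac12,\tfrac12),\quad(\tfrac12,0,\tfrac12),\quad(\tfrac23,\tfrac13,0).$$
Gluing optimal couplings gives a sampler that is perfect on the three consecutive pairs. The laws of samplers form a compact set, so Zorn's lemma gives a Pareto optimal sampler with the same property. Perfection forces the last input to return 1 whenever the first returns 2. The last input can then return 2 only when the first returns 1. Their flow graph contains the cycle $1\to2\to1$.

## V. Hashing with Triangulations

We now construct all maximally consistent samplers. Let $\Delta_d$ be the simplex of distributions on $[d]$. The vertices of $\Delta\times\Delta_d$ are the pairs $(i,s)\in[n]\times[d]$. Writing $(x,\lambda)$ as a convex combination of vertices is the same as choosing a coupling of $x$ and $\lambda$.

A *triangulation* of $\Delta\times\Delta_d$, without new vertices, is therefore a family $T$ of subsets of $[n]\times[d]$ with two properties:

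- $T$ is closed under taking subsets.
- Each $(x,\lambda)$ has exactly one coupling $\pi^T(x,\lambda)$ whose support belongs to $T$.

> **Algorithm 1: the sampler $H_{T,G}$.**
> **Input:** a distribution $x$, a uniform $s\in[d]$, and an independent seed for an acyclic sampler $G$.
> 1. Let $\pi=\pi^T(x,\text{uniform})$.
> 2. Let $x^{(s)}$ be the distribution with $x^{(s)}_i=d\,\pi_{is}$.
> 3. Return $G(x^{(s)})$.

The output has law $x$. When $G$ is $\mathcal P$-MinHash we write $H_T$ and call it a *triangulation sampler*.

**Lemma V.1.** *$H_{T,G}$ is acyclic.*

*Proof.* Let $i_1\to\dots\to i_k\to i_1$ be a simple cycle of $D(x,y)$. Choose $s_l$ so that the arc $i_l\to i_{l+1}$ has positive probability given $s=s_l$. The sets $\{(i_l,s_l)\}_l$ and $\{(i_{l+1},s_l)\}_l$ both belong to $T$. The uniform measures on them have the same marginals, so the sets are equal by uniqueness. Hence $s_l=s_{l-1}$ for every $l$. The cycle is then a cycle for $G$, a contradiction. ∎

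A *matching* is a set of pairs $(i,s)$ with distinct first coordinates and distinct second coordinates. We identify a *word* $w\in[n]^d$ with the set $\{(w_s,s):s\in[d]\}$. The difference of two distinct couplings with the same marginals contains a cycle of alternating signs, which gives the following fact.

**(M)** *If $\pi\ne\pi'$ have the same marginals, there are disjoint nonempty matchings $M\subseteq\operatorname{supp}\pi$ and $M'\subseteq\operatorname{supp}\pi'$ that use the same items and the same indices $s$.*

We say that samplers *converge* if their joint laws on every finite set of inputs converge.

**Theorem V.2.** *A sampler $H$ on $[n]$ is maximally consistent if and only if it is a limit of triangulation samplers. In that case there are triangulations $T_d$ of $\Delta\times\Delta_d$ such that $H_{T_d,G}\to H$ for every acyclic $G$.*

*Proof.* A cycle in a limit would already be present in the approximating samplers. So limits are maximally consistent, by Lemma V.1 and Theorem IV.4.

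Conversely, let $H$ be acyclic and draw independent seeds $\omega_1,\dots,\omega_d$. The *word of $x$* is $(H(x,\omega_s))_{s\in[d]}$. Let $W$ be the set of words of rational inputs. By Lemma III.1 and rational approximation, the word of any fixed $x$ lies in $W$ almost surely. Define
$$T_d=\{\sigma\subseteq[n]\times[d]:\text{ every matching in }\sigma\text{ is contained in a word of }W\}.$$
This family is closed under subsets. We show that it is almost surely a triangulation.

*Uniqueness.* Almost surely, for all rational $x,y$ and all $s$, the values $H(x,\omega_s)$ and $H(y,\omega_s)$ are equal or form an arc of $D(x,y)$. Suppose two distinct couplings with the same marginals have supports in $T_d$. The matchings in (M) then lie in the words of some rational $x$ and $y$. They produce a cycle in $D(x,y)$, a contradiction.

*Existence.* The set $W$ has finitely many possible values. Fix a value $W_0$ of positive probability, and any $(p,\lambda)\in\Delta\times\Delta_d$. Suppose the polytope of couplings of $p$ and $\lambda$ has $V$ vertices. Let $c$ be the smallest positive entry of any of them, divided by $V$.

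An event in a product space can be approximated by finite disjoint unions of boxes. So there is a box $E_1\times\dots\times E_d$ of positive probability on which $\{W=W_0\}$ has conditional probability greater than $1-c^d$.

Let $\nu=\sum_s\lambda_s\Pr[\,\cdot\mid E_s]$. Since $f_\nu$ is onto, some $x$ has $f_\nu(x)=p$. The matrix with entries
$$\lambda_s\Pr[H(x)=i\mid E_s]$$
is then a coupling of $p$ and $\lambda$. It is a convex combination of vertices, so it is entrywise at least $\pi/V$ for some vertex $\pi$. Hence $\Pr[H(x)=i\mid E_s]\ge c$ for all $(i,s)\in\operatorname{supp}\pi$.

Let $M$ be a matching in $\operatorname{supp}\pi$. Given the box, the seeds are independent, so the word of $x$ contains $M$ with probability at least $c^d$. This event meets $\{W=W_0\}$ with positive probability. Therefore some word of $W_0$ contains $M$. As $M$ was arbitrary, $\operatorname{supp}\pi\in T_d$ whenever $W=W_0$.

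*Convergence.* Let $x$ be rational and let $\hat x$ be the empirical distribution of its word. The uniform measure on that word has support in $T_d$, so it is $\pi^{T_d}(\hat x,\text{uniform})$. Thus $H_{T_d,G}(\hat x)=H(x,\omega_s)$, where $s$ is the index drawn in Algorithm 1. By Lemmas V.1 and III.1, $H_{T_d,G}(x)$ differs from $H(x,\omega_s)$ with probability at most $(n-1)\mathrm{TV}(x,\hat x)$.

Use one infinite sequence of seeds for all $d$. By the strong law of large numbers, almost surely the joint laws converge to those of $H$ on every finite set of rational inputs. Lemma III.1 extends this to all inputs. ∎

A triangulation is *regular* if there is a matrix $\xi$ such that each $\pi^T(x,\lambda)$ uniquely maximizes $\sum_{i,s}\xi_{is}\pi_{is}$ among couplings of $x$ and $\lambda$. We use the known fact that $\Delta\times\Delta_6$ has a non-regular triangulation for every $n\ge3$ ([18]; see [19, Section 6.2]).

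Fix such a triangulation $U$, and let $\mathcal W$ be the set of words that belong to $U$. Maximal simplices are full-dimensional, so they meet all six indices. Hence every matching in $U$ extends to a word in $\mathcal W$. For $t\in[6]$, call $(w_t)_{w\in\mathcal W}$ the *$t$th pattern*. If $p_w$ is the empirical distribution of $w$, then $(H_U(p_w))_{w\in\mathcal W}$ is the $t$th pattern when Algorithm 1 draws index $t$.

**Lemma V.3.** *There are no inputs $(x_w)_{w\in\mathcal W}$ on which a perturb-and-max sampler gives all six patterns positive probability.*

*Proof.* Otherwise there are noise vectors $\xi^1,\dots,\xi^6$ such that $w_t$ is the unique maximizer of $u(x_w)_i+\xi^t_i$, for all $w$ and $t$. Set $\xi_{it}=\xi_i^t$.

Suppose a coupling $\pi'\ne\pi^U(x,\lambda)$ of $x$ and $\lambda$ maximizes $\sum\xi_{it}\pi_{it}$. Take $M\subseteq\operatorname{supp}\pi^U(x,\lambda)$ and $M'\subseteq\operatorname{supp}\pi'$ from (M), and extend $M$ to a word $w\in\mathcal W$. At each index of $M$, the item of $M$ strictly beats that of $M'$ on input $x_w$. Summing these inequalities, the terms $u(x_w)_i$ cancel, and $\sum_M\xi>\sum_{M'}\xi$. Moving a little mass from $M'$ to $M$ then improves $\pi'$, a contradiction. So $U$ would be regular. ∎

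**Theorem V.4.** *Let $n\ge3$.*

1. *Perturb-and-max samplers are nowhere dense among maximally consistent samplers.*
2. *No perturb-and-max sampler has collision probability at least that of $H_U$ on every pair.*

*Proof.* For part 1, Theorem V.2 shows that the samplers $H'=H_{T,H_U}$ are dense. It suffices to show that none is a limit of perturb-and-max samplers. The map $x\mapsto x^{(1)}$ of Algorithm 1 is $f_\nu$ for $H'$, with $\nu$ the conditional measure given $s=1$. It is therefore onto. Choose $x_w$ with $x_w^{(1)}=p_w$. On these inputs $H'$ gives every pattern positive probability, and so does any sampler close enough to it. Apply Lemma V.3.

For part 2, first note the following. For items $a\ne b$ and indices $t\ne t'$, one of the two matchings between $\{a,b\}$ and $\{t,t'\}$ belongs to $U$. Extending it within the face on items $a,b$ gives a word
$$w\in\mathcal W\cap\{a,b\}^6\quad\text{with}\quad\{w_t,w_{t'}\}=\{a,b\}.\tag{3}$$
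In particular, for each $a$ the six sets $\{w:w_t=a\}$ are distinct.

Suppose $K^G\ge K^{H_U}$ everywhere. By Theorem IV.6 and inclusion–exclusion, the random set $\{w:G(p_w)=a\}$ has the same law as it does for $H_U$. So it equals $\{w:w_{t(a)}=a\}$ for a uniformly distributed index $t(a)$. As $a$ varies, these sets partition $\mathcal W$. If $t(a)\ne t(b)$, the word in (3) for these indices would lie in two of the sets or in none. Hence all the $t(a)$ agree, and $G$ gives each pattern probability $1/6$. Apply Lemma V.3. ∎

On three items, the triangulations in Theorem V.2 can be drawn as lozenge tilings of a triangle. Santos [20] showed that there are $2^{\Theta(d^2)}$ of these triangulations, of which only $2^{O(d\log d)}$ are regular.

## VI. The Place of $\mathrm J_{\mathcal P}$ among Optimal Similarities

Optimality, symmetry and agreement with the Jaccard index do not determine $\mathrm J_{\mathcal P}$.

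**Theorem VI.1.** *Let the $\xi_i$ be independent with a common atomless law. The resulting perturb-and-max sampler is maximally consistent. Its collision probability is invariant under permutations of the items, and equals the Jaccard index on uniform distributions. For $n\ge3$ it need not equal $\mathrm J_{\mathcal P}$.*

*Proof.* The first claim follows from Theorems II.2 and IV.4. Two choices of $u(x)$ give the same sample, because the flow between them is acyclic and has equal marginals. Permutation invariance follows. For the uniform distribution on $S$, take $u=0$ on $S$ and $-\infty$ elsewhere. This is MinHash.

For the last claim, use standard exponential noise on three items. The vectors $(\log2,0,0)$ and $(\log2,0,-\infty)$ give
$$x=(\tfrac{14}{24},\tfrac5{24},\tfrac5{24}),\qquad y=(\tfrac34,\tfrac14,0).$$
The samples agree unless $H(x)=3$. So $K(x,y)=\tfrac{19}{24}$, whereas $\mathrm J_{\mathcal P}(x,y)=\tfrac7{12}+\tfrac15=\tfrac{47}{60}$. ∎

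What does determine $\mathrm J_{\mathcal P}$ is its behavior under deletion. For nested sets, the Jaccard index is the fraction of elements retained. The weighted form of this rule is related to Luce's choice axiom, which characterizes Gumbel noise among independent, identically distributed noises [21]. Here no noise model is assumed. Write $x|_S$ for $x$ conditioned on $S$.

**Theorem VI.2.** *A maximally consistent sampler has $K=\mathrm J_{\mathcal P}$ if and only if $K(x,x|_S)=x(S)$ whenever $x(S)>0$.*

*Proof.* The condition says that $H(x|_S)=H(x)$ whenever $H(x)\in S$. This holds for $\mathcal P$-MinHash.

Conversely, assume it. An arc $i\to j$ of $D(x,y)$ is then also an arc for the pair $(x|_{\{i,j\}},\,y|_{\{i,j\}})$. Acyclicity excludes the reverse arc for that pair, so the conditional mass of $i$ strictly falls. That is, $x_iy_j>x_jy_i$.

Under $\mathcal P$-MinHash every such $i\to j$ is an arc: take $y_i/y_j<e_i/e_j<x_i/x_j$ and all other exponentials large. So each flow graph of $H$ lies in that of $\mathcal P$-MinHash, and $H$ is perfect wherever $\mathcal P$-MinHash is. Theorem IV.6, applied to $\mathcal P$-MinHash, gives $K=\mathrm J_{\mathcal P}$. ∎

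## VII. Conclusion

On a finite set of items, a sampler is maximally consistent exactly when it is acyclic, and exactly when it is a limit of triangulation samplers. The property can be checked on near-duplicates, and the perfect pairs among them fix every collision probability. A designer may therefore choose any tie-free noise, tree or triangulation and keep this optimality, although worst-case guarantees need not carry over. Among all these samplers, the deletion rule identifies $\mathrm J_{\mathcal P}$.
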